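\documentclass[aps,pra,twocolumn,floatfix,10pt]{revtex4}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{Zero-Error Encoding Capacity of a Many-Mode Linear Optical Channel\\ to Leading Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study dense coding over a lossless channel with $N$ photons, in which the sender applies linear optics to $M_A$ modes, while the initial state and the receiver's measurement are unrestricted. The encoding capacity $C$ of this channel was given by Smith, Uskov, and Kaplan, but the known general ways to approach it use non-orthogonal states. We prove that for $N\le M_A^2$, and any number of receiver modes, the sender can generate $2^{(1-o(1))C}$ exactly orthogonal states as $M_A\to\infty$. The capacity is therefore reached to leading order in a single use with no error. Phase shifts and mode permutations suffice. For these operations we find the leading-order zero-error capacity at every photon number, and show that the exponent $2$ cannot be raised. When the numbers of modes are proportional to $N$, we also give a polynomial-time construction.
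\end{abstract}

\maketitle

\section{Introduction}
In the dense coding protocol of Bennett and Wiesner~\cite{BW}, Alice steers a shared entangled state into one of several orthogonal states, and Bob reads her message with certainty. When the carriers are photons, she usually has only beam splitters and phase shifters, which generate a very small part of the unitary group on her state space. It is then not clear how many orthogonal states she can reach.

We use the model of Smith, Uskov, and Kaplan~\cite{SUK}. Alice holds $M_A$ modes and Bob holds $M_B\ge1$ modes. They share a state $\ket{\psi}$ of their choice with $N$ photons in total. To send a symbol $x$, Alice applies a mode transformation $U_x\in U(M_A)$, whose action on Fock space we write as $\hat U_x$. Her modes reach Bob without loss, and he may perform any measurement on $\hat U_x\ket{\psi}$. Let $g(n,m)=\binom{n+m-1}{n}$. If Alice has $n$ of the photons, the two local spaces have dimensions
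\begin{equation}
g_n=g(n,M_A),\qquad r_n=g(N-n,M_B).
\end{equation}
The main result of Ref.~\cite{SUK} is that the encoding capacity, meaning the largest von Neumann entropy of Alice's ensemble, is
\begin{equation}
C=\log d_S,\qquad d_S=\sum_{n=0}^N g_n\min(g_n,r_n).
\label{dS}
\end{equation}
All logarithms are to base $2$. The upper bound was proved there, and its attainment was observed numerically.

The same study found that the optimal states are generally not orthogonal. For $(N,M_A,M_B)=(3,2,3)$ it reached $13$ orthogonal states, while $d_S=18$. Lougovski and Uskov~\cite{LU} similarly reached $12$ for $(2,3,3)$, where $d_S=16$. The remedy proposed in Ref.~\cite{SUK} is to store long words of non-orthogonal letters and measure them jointly~\cite{Hausladen}, which makes the error small.

General results on encoding by a group~\cite{KPTZ,HW} go further. Averaging over the group proves that Eq.~(\ref{dS}) is attained, as we recall in Sec.~\ref{upper}. Theorem~2 of Korzekwa \emph{et al.}~\cite{KPTZ} then gives a constant fraction of $d_S$ messages in one use, at any fixed positive error probability. Shor~\cite{Shor} showed that random sign changes and permutations of subsystems attain the entanglement-assisted capacity with vanishing error, an idea developed in Refs.~\cite{WH,Wang}. The identification of an unknown permutation was studied in Refs.~\cite{KK,HHH}. The capacity theorems among these results rest on random codes and do not provide exactly orthogonal states. Exact orthogonality is the subject of deterministic dense coding~\cite{MOR,Wu}, but there Alice may apply every local unitary.

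Here we impose both linear optics and zero error. Let $K$ be the largest number of mutually orthogonal states $\hat U_x\ket{\psi}$, maximized over $\ket{\psi}$. Then $\log K$ is the zero-error capacity of one channel use. We prove that, for $M_A\ge3$, $N\le M_A^2$, and every $M_B$,
\begin{equation}
\left(1-c\,\frac{\log\log M_A}{\log M_A}\right)C\le\log K\le C,
\label{intro}
\end{equation}
where $c$ is an absolute constant. This range includes the thermodynamic limit considered in Ref.~\cite{SUK}.

Following Shor, we encode with phases and permutations. We call a set of phase shifts followed by a permutation of Alice's modes a \emph{routing operation}. It acts on a Fock state with occupation vector $s$ as
\begin{equation}
\ket{s}\mapsto e^{i\theta\cdot s}\ket{\sigma s}.
\end{equation}
We write $K_R\le K$ for the largest number of orthogonal states obtainable in this way. The new step is the choice of initial state. We take it so that different permutations give disjoint sets of Fock states, while the phases give an exact Fourier basis on each set.

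\section{An Upper Bound on Zero-Error Capacity}
\label{upper}
From now on $m=M_A$. Both the number of orthogonal states and $2^{S}$, where $S$ is the entropy of Alice's ensemble, are at most the dimension of the span of her states. Write $\ket{\psi}=\sum_n\ket{\psi_n}$, where $n$ counts her photons. As in Ref.~\cite{SUK}, the Schmidt rank of $\ket{\psi_n}$ is at most $\min(g_n,r_n)$, so its images span at most $g_n\min(g_n,r_n)$ dimensions. Hence $K\le d_S$.

A standard averaging argument~\cite{KPTZ,HW} shows that the span can have dimension $d_S$. Take each $\ket{\psi_n}$ maximally entangled, with squared norm $g_n\min(g_n,r_n)/d_S$. Alice's $n$-photon spaces carry inequivalent irreducible representations of $U(m)$. By Schur's lemma, the Haar average of $\hat U\ket{\psi}\bra{\psi}\hat U^\dagger$ is a projector of rank $d_S$ divided by $d_S$.

Routing operations obey one more constraint. Expand $\ket{\psi_n}=\sum_s\ket{s}\ket{\phi_s}$ in Alice's Fock basis. Every image of this vector lies in the span of the vectors $\ket{\sigma s}\ket{\phi_s}$, of which there are at most $m!\,g_n$. Therefore
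\begin{equation}
K_R\le d_R=\sum_{n=0}^N\Lambda_n,\qquad \Lambda_n=g_n\min(g_n,r_n,m!).
\label{dR}
\end{equation}

Almost the same bound holds whenever all $U_x$ lie in a finite group. Collins~\cite{Collins} proved that for $m\ge71$ every finite subgroup of $GL(m,\mathbb C)$ has an abelian normal subgroup of index at most $(m+1)!$. Choose modes in which this subgroup is diagonal, and replace the permutations above by coset representatives. The span then has dimension at most
\begin{equation}
(m+1)\,d_R .
\label{finite}
\end{equation}

\section{Constructing Alice's Orthogonal States}
\label{construct}
We now show that Eq.~(\ref{dR}) is tight to leading order in the logarithm. All constants implied by $O(\cdot)$ in this section are absolute.

To obtain a Fourier basis from phase shifts, we need a linear function of the occupation numbers that takes \emph{every} value modulo a large prime. A few extra modes make this possible. The proof combines linear hashing~\cite{CW} with the greedy covering argument of Babai and Erd\H{o}s~\cite{BE}.

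\begin{lemma}
\label{cover}
Let $T\subset\{0,\dots,n\}^{m'}$, let $p$ be a prime with $n<p\le|T|$, and let $t$ be an integer with $2^t>\log p$. There is $a\in\Z_p^{m'+t}$ such that $(s,z)\mapsto a\cdot(s,z)$ maps $T\times\{0,1\}^t$ onto $\Z_p$.
\end{lemma}

\begin{proof}
Distinct elements of $T$ remain distinct modulo $p$. For uniformly random $a'\in\Z_p^{m'}$, the expected number of ordered pairs $(s,s')\in T^2$ with $a'\cdot s=a'\cdot s'$ is therefore at most $|T|+|T|^2/p\le2|T|^2/p$. Fix an $a'$ that meets this bound. By the Cauchy--Schwarz inequality, $a'\cdot s$ takes at least $p/2$ values.

Choose the other $t$ entries of $a$ in turn. If $E$ is the set of residues missed so far, a new binary coordinate of weight $\lambda$ leaves only $E\cap(E+\lambda)$ missed. The average size of this set over $\lambda\in\Z_p$ is $|E|^2/p$. Some choice thus reduces the missed fraction to at most its square. After $t$ steps the fraction is at most $2^{-2^t}<1/p$, so it is zero.
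\end{proof}

Next we combine phases with permutations. Let $P$ be a group of permutations of $m'$ modes, and let $F$ be a nonempty $P$-invariant set of occupation vectors with at most $n'$ photons each. We call $(P,F)$ a \emph{free pair} for $(n',m')$ if no element of $F$ is fixed by a non-identity element of $P$.

\begin{lemma}
\label{code}
Let $t\ge1$, $m=m'+t+1$, and $n=n'+t\le N$. If $(P,F)$ is a free pair for $(n',m')$ and $2^t>\log|F|$, then
\begin{equation}
K_R\ge\frac{|F|\min(|P|,r_n)}{2n}.
\label{oneshot}
\end{equation}
\end{lemma}

\begin{proof}
Pick one representative from each orbit of $P$ in $F$. Each $s\in F$ is the image of its representative under a unique $h(s)\in P$, and $h(\sigma s)=\sigma h(s)$. Choose $W\subset P$ with $|W|=\min(|P|,r_n)$, and put
\begin{equation}
T=\{s\in F:h(s)\in W\},\qquad |T|=|F||W|/|P| .
\end{equation}
Assign to the elements $h\in W$ distinct Fock states $\ket{\phi_h}$ of $N-n$ photons in Bob's modes.

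If $|T|\ge2n$, Bertrand's postulate gives a prime $p$ with $n\le|T|/2<p\le|T|$. Apply Lemma~\ref{cover}, and for each $y\in\Z_p$ choose $(s_y,z_y)\in T\times\{0,1\}^t$ with $a\cdot(s_y,z_y)=y$. If $|T|<2n$, take $p=1$, $a=0$, $z_0=0$, and any $s_0\in T$. In both cases $p\ge|T|/(2n)$.

Let $\nu_y\ge0$ be the number of photons that must be added to $(s_y,z_y)$ to make $n$. These occupy Alice's last mode. For $x\in\Z_p$ and $\sigma\in P$, define
\begin{equation}
\ket{\psi_{x,\sigma}}=\frac1{\sqrt p}\sum_{y\in\Z_p}e^{2\pi ixy/p}\ket{\sigma s_y,z_y,\nu_y}\ket{\phi_{h(s_y)}}.
\label{states}
\end{equation}
Alice produces this state from $\ket{\psi}=\ket{\psi_{0,\mathrm{id}}}$ by shifting the phase of each mode $j<m$ by $2\pi xa_j/p$ and then applying $\sigma$.

Each Fock state in Eq.~(\ref{states}) determines the pair $(y,\sigma)$. Indeed, Bob's part gives $h(s_y)$ and Alice's part gives $h(\sigma s_y)$, so $\sigma=h(\sigma s_y)h(s_y)^{-1}$ is determined. This gives $s_y$, and then $y=a\cdot(s_y,z_y)$. States with different $\sigma$ therefore have disjoint supports, and states with the same $\sigma$ are the Fourier transforms of $p$ orthonormal vectors. All $p|P|$ states are orthonormal, which proves Eq.~(\ref{oneshot}).
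\end{proof}

To approach $\Lambda_n$, we need a free pair with $|F|$ close to $g_n$ and $|P|$ close to $\min(g_n,m!)$. With few photons per mode, many modes have equal occupation, and exchanging them has no effect. We therefore permute whole blocks of modes and give the blocks different occupation patterns. This way of removing symmetries is familiar from distinguishing colorings~\cite{AC,Chan}. What must be checked is that it wastes almost no entropy.

For $u,v>0$ let
\begin{equation}
L(u,v)=u\log(1+v/u)+v\log(1+u/v).
\end{equation}
This function is symmetric, homogeneous of degree one, and increasing, with $\partial L/\partial v=\log(1+u/v)$. For integers $1\le u\le v$, the usual Stirling bounds (Ref.~\cite{MS}, Ch.~10, Lemma~7) give
\begin{equation}
L(u,v)-\tfrac12\log(8u)\le\log\binom{u+v}{u}\le L(u,v).
\label{stirling}
\end{equation}
In particular $\log g_n\le L(n,m)$.

\begin{lemma}
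\label{blocks}
Suppose that $m'<n'^2$ and that $u=\min(n',m')$ is sufficiently large. There is a free pair for $(n',m')$ with
\begin{align}
\log|F|&\ge(1-\delta)L(n',m'),\\
\log|P|&\ge\min\{(1-\delta)L(n',m'),\ \log m'!\},
\end{align}
where $\delta=O(\log\log u/\log u)$.
\end{lemma}

\begin{proof}
Put $v=\max(n',m')$ and $\gamma=L(u,v)/u\ge2$, and let
\begin{equation}
j=\max\Big\{1,\Big\lfloor\frac{\log u}{2\gamma}\Big\rfloor\Big\},\quad
j'=\Big\lfloor\frac{jv}{u}\Big\rfloor,\quad B=\Big\lfloor\frac uj\Big\rfloor .
\end{equation}
Then $j\le\log u$, $j\gamma\ge\frac14\log u$, and $j'\ge j$. Set $(k,\ell)=(j,j')$ if $n'\le m'$, and $(k,\ell)=(j',j)$ otherwise. In both cases $Bk\le n'$ and $B\ell\le m'$.

Form $B$ blocks of $\ell$ modes and leave the other modes empty. Each block has $Q=\binom{k+\ell}{k}$ patterns with at most $k$ photons. We have $L(j,jv/u)=j\gamma$, and rounding the second argument down to $j'$ lowers $L$ by at most $1$. Eq.~(\ref{stirling}) thus gives
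\begin{equation}
j\gamma-1-\tfrac12\log(8j)\le\log Q\le j\gamma .
\label{Q}
\end{equation}

Write $B=JQ+b$ with $0\le b<Q$. Group the blocks into $J$ clusters of $Q$ blocks and one cluster of $b$ blocks. Let $P$ consist of all permutations of blocks within clusters. Let $F$ consist of all assignments of the $Q$ patterns to the blocks in which no pattern is repeated within a cluster. This is a free pair. The product of the $b$ largest factors of $Q!$ is at least $(Q!)^{b/Q}$, so
\begin{equation}
|F|=(Q!)^J\frac{Q!}{(Q-b)!}\ge(Q/e)^B .
\end{equation}
Moreover $i!\ge Q^ie^{-Q}$ for every integer $i\ge0$. If $Q\le B$, this yields
\begin{equation}
|P|=(Q!)^J\,b!\ge Q^Be^{-(J+1)Q}\ge(Q/e^2)^B .
\end{equation}
Eq.~(\ref{Q}), together with $Bj\ge u-j$ and $j\gamma\ge\frac14\log u$, gives
\begin{equation}
B\log\frac{Q}{e^2}\ge(u-j)\gamma\left(1-\frac{2\log j+24}{\log u}\right).
\end{equation}
The right side is $(1-\delta)L(n',m')$ with $\delta$ as claimed. This proves the bound on $F$, and also the bound on $P$ when $Q\le B$.

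Suppose finally that $Q>B$. If $\gamma\le\frac12\log u$, we would have $Q\le2^{j\gamma}\le\sqrt u\le B$. Hence $\gamma>\frac12\log u$, so $j=1$, $B=u$, and $Q=\lfloor v/u\rfloor+1$. Now $Q>B$ implies $v\ge u^2$. Since $m'<n'^2$, this forces $u=m'<n'$. The blocks are then single modes in one cluster, and $|P|=m'!$.
\end{proof}

We can now state the main result.

\begin{theorem}
There is an absolute constant $c$ with the following property. Let $N\ge1$, $M_A\ge3$, $M_B\ge1$, and $\epsilon=\log\log M_A/\log M_A$. Then
\begin{equation}
(1-c\epsilon)\log d_R\le\log K_R\le\log d_R .
\label{mainR}
\end{equation}
If $N\le M_A^2$, then also
\begin{equation}
(1-c\epsilon)\log d_S\le\log K_R\le\log K\le\log d_S .
\label{mainS}
\end{equation}
\end{theorem}

\begin{proof}
The upper bounds were proved in Sec.~\ref{upper}. By enlarging $c$, we may assume that $m$ is large. We first show that
\begin{equation}
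\log(n+1)=O(\epsilon)\log g_n\qquad(n\ge1).
\label{logn}
\end{equation}
Let $j=\lceil\log m\rceil$. If $n\le j$, Eq.~(\ref{logn}) follows from $g_n\ge m$. If $n>j$, then $g_n\ge\binom{n+j}{j}\ge(1+n/j)^j$, and so
\[
\log(n+1)\le(1+\log j)\log\Big(1+\frac nj\Big)\le\frac{1+\log j}{j}\log g_n .
\]

We claim that, for every $1\le n\le N$,
\begin{equation}
\log K_R\ge\log\Lambda_n-O(\epsilon)\log g_n .
\label{sector}
\end{equation}
The lemmas cover the middle range of $n$, and elementary codes cover the two ends.

\emph{Case $m^{2/3}<n<2^m$.} Put $t=\lceil2\log m\rceil$, $n'=n-t$, and $m'=m-t-1$. Then $m'<n'^2$ and $\min(n',m')\ge m^{2/3}/2$, so Lemma~\ref{blocks} applies with $\delta=O(\epsilon)$. Monotonicity and homogeneity give
\[
L(n',m')\ge\Big(1-\frac{t+1}{m^{2/3}}\Big)L(n,m)\ge(1-O(\epsilon))\log g_n .
\]
Also $\log m!-\log m'!\le(t+1)\log m=O(\epsilon)\log g_n$, because $\log g_n\ge\min(n,m-1)\ge m^{2/3}$. Hence
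\begin{align*}
\log|F|&\ge\log g_n-O(\epsilon)\log g_n,\\
\log|P|&\ge\log\min(g_n,m!)-O(\epsilon)\log g_n .
\end{align*}
Finally, $\log|F|\le m'\log(n'+1)<m^2\le2^t$. Lemma~\ref{code} and Eq.~(\ref{logn}) now give Eq.~(\ref{sector}).

\emph{Case $n\le m^{2/3}$.} We use the shift-and-phase code of Ref.~\cite{BW}, with one photon in each of $n$ blocks of $\ell=\lfloor m/n\rfloor$ modes. Choose integers $1\le q_j\le\ell$ with
\[
\tfrac12\min(\ell^n,r_n)\le q_1\cdots q_n\le r_n .
\]
To do so, take as many factors equal to $\ell$ as possible, make the next one as large as possible, and set the rest to $1$. The initial state is the uniform superposition of the vectors $\ket{y}\ket{\phi_y}$. Here $y_j\in\{0,\dots,q_j-1\}$ is the position of the photon in block $j$, and the $\ket{\phi_y}$ are distinct Fock states of $N-n$ photons. Alice applies the phases $e^{2\pi ix_jy_j/q_j}$, with $x_j\in\Z_{q_j}$, and then shifts each block cyclically. Different shifts give disjoint supports, so she obtains $\ell^nq_1\cdots q_n$ orthogonal states. Since
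\[
\ell^n\le g_n\le[e(1+m/n)]^n\le(3e\ell)^n,
\]
we have $\log K_R\ge\log\Lambda_n-O(n)$ and $n=O(\log g_n/\log m)$. This gives Eq.~(\ref{sector}).

\emph{Case $n\ge2^m$.} Put $q=\lfloor n/(m-1)\rfloor+1$. Superpose uniformly all occupations in $\{0,\dots,q-1\}^{m-1}$, with Alice's remaining photons in her last mode and Bob in a fixed Fock state. Phase shifts by multiples of $2\pi/q$ give $q^{m-1}$ orthogonal states. We have $q^{m-1}\le g_n\le(2eq)^{m-1}$ and $\Lambda_n\le m!\,g_n$. Thus $\log K_R\ge\log\Lambda_n-O(m\log m)$, while $\log g_n\ge m^2/2$. This again gives Eq.~(\ref{sector}).

Now choose $n$ to maximize $\Lambda_n$. Since $\Lambda_0=1<g_N=\Lambda_N$, we have $n\ge1$. Moreover $\Lambda_n\ge d_R/(N+1)$ and $g_n\le g_N\le d_R$. Eq.~(\ref{sector}), together with Eq.~(\ref{logn}) applied to $N$, proves Eq.~(\ref{mainR}).

If $N\le m^2$, then for all $n\le N$,
\[
g_n\le\binom{N+m}{m}\le\frac{(m^2+m)^m}{m!}\le e^{2m+1}m! ,
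\]
and so $d_S\le e^{2m+1}d_R$. If $d_S\ne d_R$, some $g_n$ exceeds $m!$, and then $d_R\ge m!$. In either case $\log d_S\le(1+O(1/\log m))\log d_R$, which proves Eq.~(\ref{mainS}).
\end{proof}

\section{Asymptotic Behavior of the Zero-Error Capacity}
Consider the thermodynamic limit $N\to\infty$, with $M_A/N\to\alpha_A$ and $M_B/N\to\alpha_B$ for positive constants $\alpha_A,\alpha_B$. Eq.~(\ref{mainS}) becomes
\begin{equation}
\log K=\log d_S-O\!\left(\frac{N\log\log N}{\log N}\right).
\label{thermo}
\end{equation}
By Eq.~(\ref{stirling}), and with $L(0,v)=0$, the rate $N^{-1}\log K$ tends to
\begin{equation}
\max_{0\le\nu\le1}\big[L(\nu,\alpha_A)+\min\{L(\nu,\alpha_A),L(1-\nu,\alpha_B)\}\big].
\end{equation}
If $\alpha_A\ge\alpha_B$, the choice $\nu=\alpha_A/(\alpha_A+\alpha_B)$ gives $L(1,\alpha_A+\alpha_B)$. This is the growth rate of the full dimension $d_H=g(N,M_A+M_B)$. With at least half of the modes, Alice can thus generate $d_H^{1-o(1)}$ orthogonal states.

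For example, let $M_A=M_B=N$ with $N$ even. Dual-rail dense coding carries $N$ bits, and parallel copies of the eight-state code of Ref.~\cite{SUK} carry $1.5N$ bits. Alice's modes alone, with up to $N$ photons, can carry at most $\log\binom{2N}{N}\le2N$ bits. The zero-error capacity is
\begin{equation}
\log K=\big(\log\tfrac{27}{4}-o(1)\big)N\approx2.755\,N .
\end{equation}

The theorem also has a consequence for any fixed device, without a condition on $N$. Pool $k$ uses into one device with parameters $(kN,kM_A,kM_B)$, so that photons may be shared and modes permuted among the uses. Product encodings already span $d_S^k$ dimensions, so the pooled device has encoding capacity at least $kC$. Since $kN\le(kM_A)^2$ for large $k$, routing operations carry at least $(1-o(1))C$ bits per use with zero error.

Finally, the exponent in the condition $N\le M_A^2$ cannot be raised for routing operations. Let $N=\lceil m^\beta\rceil$ with fixed $\beta>2$, and let $M_B\ge m$. For $N/3\le n\le N$ we have $\log g_n\sim(\beta-1)m\log m$, and $r_n\ge g_n$ at $n=\lfloor N/2\rfloor$. Therefore
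\begin{equation}
\log d_S\sim(2\beta-2)m\log m,\quad \log d_R\sim\beta m\log m .
\end{equation}
By Eq.~(\ref{mainR}), $(\log K_R)/C$ tends to $\beta/(2\beta-2)<1$. By Eq.~(\ref{finite}), no choice of encoders from a finite group of interferometers attains a larger limiting fraction.

\section{An Explicit Encoding Protocol}
The proof of Lemma~\ref{code} uses an exponentially long table $y\mapsto(s_y,z_y)$. In the thermodynamic limit we can avoid this table and still obtain Eq.~(\ref{thermo}). In this section $N$ is large, and implied constants may depend on $\alpha_A$ and $\alpha_B$.

Choose $n$ to maximize $g_n\min(g_n,r_n)$. Then $g_n^2\ge g_N/(N+1)$, which grows exponentially in $m$, so $n/m$ is bounded away from zero. Put $\kappa=L(n,m)/m=\Theta(1)$ and
\begin{equation}
\ell=\Big\lfloor\frac{\log m}{2\kappa}\Big\rfloor,\quad k=\Big\lfloor\frac{\ell n}{m}\Big\rfloor,\quad Q=\binom{k+\ell}{k}.
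\end{equation}
By Eq.~(\ref{stirling}), $Q\le\sqrt m$ and $\log Q=\ell\kappa-O(\log\ell)$. Take a prime $q$ with $Q/2<q\le Q$, so that $q>k$, and let $t=\lfloor\log\log q\rfloor+1$.

Apply Lemma~\ref{cover} to the $Q$ patterns of at most $k$ photons in $\ell$ modes. We obtain $a\in\Z_q^{\ell+t}$ and, for each digit $y\in\Z_q$, a pattern $\tau(y)$ of at most $k+t$ photons in $\ell+t$ modes with $a\cdot\tau(y)=y$. This small table can be found deterministically in polynomial time. Fix the first $\ell$ entries of $a$ one at a time, each time minimizing the conditional expectation of the number of colliding pairs, which is a sum of $Q^2$ explicit terms. Then try all $q$ values for each remaining entry.

Reserving one mode for surplus photons, Alice has room for
\begin{equation}
B=\Big\lfloor\min\Big\{\frac{n}{k+t},\frac{m-1}{\ell+t}\Big\}\Big\rfloor
=\frac m\ell\Big(1-O\Big(\frac{\log\ell}{\ell}\Big)\Big)
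\end{equation}
such blocks. Arrange them in rows of $w=\lceil\log q\rceil$ blocks, and form clusters of $\lfloor q/w^2\rfloor$ rows. Each cluster has $b$ blocks, where $q/(2w)\le b\le q/w$. We use $J=\lfloor B/b\rfloor$ clusters and leave the other blocks empty.

Each row stores data $\xi_2,\dots,\xi_{w-1}\in\Z_q$. With $\xi_0=\xi_1=0$, its blocks hold the patterns $\tau(y_j)$, where
\begin{equation}
y_j=\xi_j+\lambda j+\mu\in\Z_q,\qquad0\le j<w .
\end{equation}
The rows of a cluster are filled in order. We take the least $\lambda$ for which the digits of the row are distinct, and then the least $\mu$ for which they avoid all earlier digits in the cluster. These conditions exclude at most $\binom w2<q$ values of $\lambda$ and at most $w(b-w)<q$ values of $\mu$, so both choices exist. Whatever their values,
\begin{equation}
\xi_j=y_j-y_0-j(y_1-y_0).
\label{linear}
\end{equation}
We have thus assigned an $n$-photon occupation vector $s(\xi)$ to every $\xi\in\Z_q^D$, where $D=Jb(1-2/w)$. The blocks in each cluster are distinct. By Eq.~(\ref{linear}), $\xi$ is a fixed linear function of $s(\xi)$ modulo $q$.

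Let $J'\le J$ be the largest integer with $(b!)^{J'}\le r_n$, and let $P$ permute blocks within each of the first $J'$ clusters. Let $h(\xi)\in P$ take the increasing arrangement of the digits in these clusters to the actual one. Match the elements of $P$ to Bob's $(N-n)$-photon Fock states in lexicographic order. The code states are
\begin{equation}
\ket{\psi_{x,\sigma}}=q^{-D/2}\sum_{\xi}e^{2\pi i\,x\cdot\xi/q}\ket{\sigma s(\xi)}\ket{\phi_{h(\xi)}},
\label{explicit}
\end{equation}
with $x\in\Z_q^D$ and $\sigma\in P$. Because $\xi$ is linear in the occupation numbers, routing operations produce them all from $\ket{\psi_{0,\mathrm{id}}}$. As in Lemma~\ref{code}, each Fock state determines $(\xi,\sigma)$, so these $q^D(b!)^{J'}$ states are orthonormal.

Both $D\log q$ and $J\log b!\ge Jb\log(b/e)$ are at least $m\kappa-O(m\log\ell/\ell)$, and $m\kappa\ge\log g_n$. If $J'<J$, then $J'\log b!>\log r_n-\log b!$, where $\log b!=O(\sqrt m\log m)$. The code therefore carries at least
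\begin{equation}
\log[g_n\min(g_n,r_n)]-O(m\log\ell/\ell)
\end{equation}
bits. Since $g_n\min(g_n,r_n)\ge d_S/(N+1)$, it meets Eq.~(\ref{thermo}).

Alice's settings are computable from $(x,\sigma)$ in time polynomial in $N$. So are the map from $(\xi,\sigma)$ to the Fock label in Eq.~(\ref{explicit}) and its inverse. If Bob can load the occupation numbers coherently into a quantum computer with arbitrary two-qubit gates, a reversible circuit~\cite{Bennett73} of polynomial size converts this label into $\ket{\xi}\ket{\sigma}$. Inverse $q$-point Fourier transforms on the $D$ digits then reveal $(x,\sigma)$ with certainty. The same circuit, run backward, prepares the initial state.

\section{Discussion}
As in Ref.~\cite{SUK}, only the encoder is required to be linear optical. We make no such claim for the source or the receiver, and we have not treated photon loss. The encoder itself is simple. If the modes are time bins, it shifts the phases of the pulses and reorders them.

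Our estimates are asymptotic, and the relative correction $\log\log M_A/\log M_A$ decays slowly. They do not determine $K$ for a small device, and they are consistent with the numerical evidence~\cite{SUK,LU} that $K<d_S$ there. The true size of $\log(d_S/K)$ in the thermodynamic limit remains open.

We also do not know whether unrestricted interferometers give $\log K\sim C$ when $N=M_A^\beta$ with $\beta>2$ and $M_B\ge M_A$. Eq.~(\ref{finite}) shows that the encoders of such a code would have to generate an infinite group.

\section{Conclusion}
For a lossless channel with $N\le M_A^2$ and unrestricted preparation and measurement, the encoding capacity in Eq.~(\ref{dS}) equals the single-use zero-error capacity to leading order as $M_A\to\infty$. At this order Alice needs no non-orthogonal states, and Bob needs no memory across channel uses. Phase shifts and mode permutations are enough, and Eq.~(\ref{mainR}) gives their leading-order zero-error capacity at every photon number. In the thermodynamic limit the codes can be constructed in polynomial time.

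\end{document}
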